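# FINITE-STEP LOSS RESPONSES: AN EXACT IDENTITY AND ONE INDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Restricting gradient descent to a subspace changes its terminal loss. A recent theorem gives the leading term of this change for radial updates, shows that it is affine in the slope of the gain, and derives two tests for retained directions. We give a shorter proof of the whole theorem. Averaging derivatives between the two executions expresses the loss difference exactly as a sum of products of two omitted vectors. One induction expands both vectors. The gain enters only through the limits of three scalars, and the same product gives both remainder bounds. The argument is uniform over step profiles and needs only two derivatives of the gain at every order.

## 1 INTRODUCTION

A restricted update can follow the full update for several orders in the step budget. Theorem 1 of Anonymous (2026) describes what the terminal loss records about the first directions that are missed. If $j$ layers of directions are retained, the loss difference at budget $B$ is $O(B^{2j+1})$. Its coefficient at that order is a quadratic form in the omitted part of the next layer. The form is affine in one parameter of the gain. Two well-chosen step profiles can therefore test containment for ordinary descent, normalized descent and the gains between them.

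Three features make this delicate. The loss has only $j+1$ derivatives, although the response has order $2j+1$. The constants must not depend on the number of steps. The Taylor coefficients of the gain also enter the trajectory, yet only its slope appears in the answer.

We handle these features with two choices. First, we compare the executions through averaged derivatives, so there is no linearization error. Second, we record only the leading coefficient of each derivative direction. A factor $1+O(B)$ does not change that record, so the gain never has to be expanded. The response law then follows from Taylor's formula and one induction. The containment tests reduce to a finite calculation, for which we list all the data.

## 2 RELATED WORK

The theorem is due to Anonymous (2026), whose proof is the only earlier one we know. From that paper we take the derivative words, the test profiles and the use of an adjoint. We also take the bilinear form of the response matrix and the elimination by positive definite combinations.

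That proof linearizes along the restricted execution and has four further components. It bounds forward and adjoint expansions by majorant series (its Appendix A.1). It bounds the distance between the executions and the resulting linearization error (A.2 and B.2). It replaces the loss by a Taylor polynomial and transports the error through both recurrences (B.2). Finally, it compares every coefficient with an auxiliary gradient descent run, modulo lower layers (B.3). Our proof needs none of these four components and cites no result of that paper.

Adjoint error representations are classical in numerical analysis (Estep, 1995; Becker & Rannacher, 2001). It is well known there that mean-value linearization makes them exact. Wu et al. (2017, Theorem 3.4) give a time-discrete example. Lemma 1 applies this idea to radial updates.

Derivative words are the elementary differentials of Butcher (1963). Substituting one word series into a Taylor expansion is the basic operation on B-series (Hairer & Wanner, 1974). Cattaneo & Shigida (2025) use such expansions for descent with momentum. Our induction is a Picard iteration on these series, with an error allowance that absorbs both the gain and the limited smoothness of the loss.

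## 3 BACKGROUND AND THE RESPONSE PROBLEM

Let $F$ be a loss defined near $0\in\mathbb R^d$. Put $g=\nabla F$ and write $g(0)=-\mu v$, with $\mu>0$ and $\|v\|=1$. Let $W$ be an orthogonal projector and $P=I-W$. A vector or space is *retained* if it lies in $\operatorname{ran}W$. We assume throughout that $v$ is retained.

A *profile* is a list $\alpha=(\alpha_0,\dots,\alpha_{N-1})$ of positive numbers with sum one. A *gain* is a positive function $\phi$ defined near $1$, with $\phi(1)=1$. Its slope parameter is $\vartheta=-2\phi'(1)$. The full and restricted executions start at $x_0=y_0=0$ and follow

$$
\begin{aligned}
x_{t+1}&=x_t-\frac{B\alpha_t}{\mu}\,\phi\big(\|g(x_t)\|^2/\mu^2\big)\,g(x_t),\\
y_{t+1}&=y_t-\frac{B\alpha_t}{\mu}\,\phi\big(\|Wg(y_t)\|^2/\mu^2\big)\,Wg(y_t).
\end{aligned}\tag{1}
$$

Their *response* is $\Delta_\alpha(B)=F(y_N)-F(x_N)$. We write $\Delta_N$ for $N$ equal steps.

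Fix a constant $c$ such that, for small $B$, both executions stay in the ball of radius $cB$ for every profile. Both vector fields in (1) are continuous and equal $v$ at the origin, so any $c>1$ works. For $\phi(s)=s^{-1/2}$, one can take $c=1$. Set

$$
m_j(B)=B+\sup_{\|x\|\le cB}\|D^{j+1}F(x)-D^{j+1}F(0)\|.
$$

Let $\mathsf T_{n+1}=D^ng(0)$ and $Q=\mathsf T_2$. The only *word* of degree zero is $v$. If $u_1,\dots,u_n$ are words and $n\ge1$, then so is

$$
u=\mu^{-1}\mathsf T_{n+1}[u_1,\dots,u_n],\qquad \deg u=n+\sum_i\deg u_i. \tag{2}
$$

Words are formal expressions, taken up to the order of arguments. Their values in $\mathbb R^d$ may be linearly dependent. Let $\mathcal W_k$ be the finite list of words of degree $k-1$. Let $E_k$ be the span of the values of $\mathcal W_1,\dots,\mathcal W_k$.

A planar example shows the factorization behind the proof. Take $F(a,b)=-a+ab+\kappa b^2/2$, retain the first coordinate, and make two ordinary steps of size $h$. Then $y_2=(2h,0)$ and $x_2=(2h,-h^2)$, so

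$$
F(y_2)-F(x_2)=h\cdot h\cdot(2h-\kappa h^2/2).
$$

The first factor is the step size. The second is the omitted gradient at $y_1$. The third is the omitted gradient averaged between the terminal states. Nothing is left over.

## 4 RESPONSE STRUCTURE AND CONTAINMENT

The following statement contains Theorem 1 of Anonymous (2026). That version assumes $j\ge2$ and $\phi\in C^{j+1}$, with a $C^4$ gain for the tests.

**Theorem 1 (Response law and containment tests).** *Let $\phi\in C^2$ and $j\ge1$. Suppose $F\in C^{j+1}$ and $E_j$ is retained. Let $G^{[j]}$ be the Gram matrix of $w=(\mu Pu:u\in\mathcal W_{j+1})$. Then*

$$
\begin{aligned}
\Delta_\alpha(B)&=\frac{B^{2j+1}}{\mu}\operatorname{tr}\big(C_{\alpha,j}(\vartheta)G^{[j]}\big)+O\big(B^{2j+1}m_j(B)\big),\\
C_{\alpha,j}(\vartheta)&=(1-\vartheta)C_{\alpha,j}(0)+\vartheta C_{\alpha,j}(1).
\end{aligned}\tag{3}
$$

*The matrices depend only on $j,\alpha,\vartheta$ and are polynomial in $\alpha$. If $E_{j+1}$ is retained, then $\Delta_\alpha(B)=O(B^{2j+1}m_j(B)^2)$. Both bounds hold uniformly in $N$ and $\alpha$.*

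*For the tests, assume only that $v$ is retained and $0\le\vartheta\le1$. If $F\in C^3$, then*

$$
\Delta_2,\Delta_5=o(B^5)\iff E_3\subseteq\operatorname{ran}W\iff\sup_{N,\alpha}|\Delta_\alpha|=o(B^5). \tag{4}
$$

*If $F\in C^4$, $\alpha^a=(12,7,58,21,2)/100$ and $\alpha^b=(2,9,1,1,35,2)/50$, then*

$$
\Delta_{\alpha^a},\Delta_{\alpha^b}=o(B^7)\iff E_4\subseteq\operatorname{ran}W\iff\sup_{N,\alpha}|\Delta_\alpha|=o(B^7). \tag{5}
$$

*A linear change of coordinates extends these statements to any fixed positive definite metric.*

Replacing $F$ by $F/\mu$ preserves the executions and the words. It divides $\Delta_\alpha$ by $\mu$ and $G^{[j]}$ by $\mu^2$, and changes $m_j$ by a bounded factor. We therefore take $\mu=1$ from now on.

The matrices come from ordinary descent on formal words. Let $\mathcal A$ be the real vector space whose basis is the words of degree at most $j$. Extend (2) multilinearly to $\mathcal A$, discarding words of higher degree. Define the formal gradient and its derivative by

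$$
\Gamma(\xi)=-v+\sum_{n=1}^{j}\frac{\mathsf T_{n+1}[\xi,\dots,\xi]}{n!},\qquad
\Gamma'(\xi)\zeta=\sum_{n=1}^{j}\frac{\mathsf T_{n+1}[\xi,\dots,\xi,\zeta]}{(n-1)!}.
$$

As maps on $\mathcal A$, these do not depend on $F$. Run one forward and one backward recursion:

$$
\xi_t=-\sum_{i<t}\alpha_i\gamma_i,\qquad
\gamma_t=\Gamma(\xi_t),\qquad
\Lambda_t=\gamma_N-\sum_{i=t}^{N-1}\alpha_i\Gamma'(\xi_i)(\Lambda_{i+1}-\vartheta\gamma_i). \tag{6}
$$

Let $f_t$ and $\ell_t$ be the columns of degree-$j$ coefficients of $\gamma_t$ and $\Lambda_t$. With $\operatorname{Sym}A=(A+A^\top)/2$, set

$$
C_{\alpha,j}(\vartheta)=\operatorname{Sym}\sum_{t<N}\alpha_t f_t\Big(\ell_{t+1}-\frac\vartheta2f_t\Big)^{\!\top}. \tag{7}
$$

The entries are polynomial in $\alpha$. The forward recursion does not contain $\vartheta$. The backward recursion is linear in $\Lambda$, and $\vartheta$ multiplies only its source term. Hence (7) is affine in $\vartheta$, which is the second line of (3).

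Appendix A proves the first line of (3) and the squared remainder. Appendix B deduces the tests and treats fixed metrics.

## 5 CONCLUSION AND FUTURE DIRECTIONS

The response is exactly a weighted sum of products of two omitted vectors. Each has order $B^j$, and the weights sum to $B$. This explains the exponent $2j+1$, why $j+1$ derivatives suffice, and why the error is squared when the next layer is retained.

The tests name particular profiles, and we still verify them by arithmetic, as the earlier proof does. A structural description of the profile pairs that test $E_4$ would remove this last calculation.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system, and its arithmetic was done without software. Appendix C lists the exact intermediate values. As a consistency check, combining them with the weights of Anonymous (2026, Appendix B.4), in that paper's normalization, gives pivots that agree with those reported there.

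# APPENDIX

Appendix A proves the response law. Appendix B proves the containment tests. Appendix C tabulates the numbers used in Appendix B.

## A THE RESPONSE LAW

Assume $\mu=1$, $F\in C^{j+1}$ and $E_j\subseteq\operatorname{ran}W$. Write $m=m_j(B)$, so that $B\le m\to0$. All $O(\cdot)$ bounds hold for small $B$, uniformly in $N$, $\alpha$, $t$ and $\tau\in[0,1]$.

### A.1 AN EXACT RESIDUAL IDENTITY

Put

$$
e_t=x_t-y_t,\quad q_t=g(x_t),\quad p_t=Wg(y_t),\quad r_t=Pg(y_t),\quad H_t=\int_0^1Dg(y_t+\tau e_t)\,d\tau.
$$

The matrix $H_t$ is symmetric, and $q_t-p_t=H_te_t+r_t$. The two gains are $a_t=\phi(\|q_t\|^2)$ and $\bar a_t=\phi(\|p_t\|^2)$. By the mean value theorem,

$$
a_t-\bar a_t=b_t\langle q_t+p_t,\,q_t-p_t\rangle,
$$

where $b_t$ is the value of $\phi'$ at a point between $\|p_t\|^2$ and $\|q_t\|^2$. Define, backward in $t$,

$$
\begin{aligned}
\lambda_N&=\int_0^1g(y_N+\tau e_N)\,d\tau,&\qquad \beta_t&=b_t\langle\lambda_{t+1},p_t\rangle,\\
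\eta_t&=a_t\lambda_{t+1}+\beta_t(q_t+p_t),&\qquad \lambda_t&=\lambda_{t+1}-B\alpha_tH_t\eta_t.
\end{aligned}\tag{8}
$$

**Lemma 1 (Exact response).** *We have*

$$
\Delta_\alpha(B)=B\sum_{t<N}\alpha_t\langle P\eta_t,r_t\rangle, \tag{9}
$$

*and the three scalars satisfy*

$$
a_t=1+O(B),\qquad\bar a_t=1+O(B),\qquad\beta_t=-\vartheta/2+O(B). \tag{10}
$$

*Proof.* Since $a_tq_t-\bar a_tp_t=a_t(q_t-p_t)+(a_t-\bar a_t)p_t$, the definition of $\eta_t$ gives

$$
\langle\lambda_{t+1},a_tq_t-\bar a_tp_t\rangle=\langle\eta_t,q_t-p_t\rangle=\langle H_t\eta_t,e_t\rangle+\langle\eta_t,r_t\rangle.
$$

By (1), $e_{t+1}=e_t-B\alpha_t(a_tq_t-\bar a_tp_t)$. Hence

$$
\langle\lambda_{t+1},e_{t+1}\rangle=\langle\lambda_t,e_t\rangle-B\alpha_t\langle\eta_t,r_t\rangle.
$$

Sum over $t$. We have $e_0=0$, $\langle\lambda_N,e_N\rangle=F(x_N)-F(y_N)$ and $r_t=Pr_t$. This proves (9).

All states are $O(B)$ and $Wv=v$. So $q_t$, $p_t$ and $\lambda_N$ equal $-v+O(B)$. This gives the first two estimates in (10), and $b_t=-\vartheta/2+O(B)$. It also gives $\|H_t\eta_t\|\le L\|\lambda_{t+1}\|$ for a constant $L$. Thus $\|\lambda_t\|\le e^{LB}\|\lambda_N\|$, and summing the increments in (8) yields

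$$
\lambda_t=-v+O(B). \tag{11}
$$

Therefore $\langle\lambda_{t+1},p_t\rangle=1+O(B)$, which gives the estimate for $\beta_t$. □

### A.2 LEADING WORD COEFFICIENTS

Let $0\le k\le j$. Consider a family of vectors $z\in\mathbb R^d$ and a family of formal sums $\zeta=\sum_u\zeta_uu\in\mathcal A$. Write $z\sim_k\zeta$ if the coefficients $\zeta_u$ of degree at most $k$ are $O(1)$ and

$$
z=\sum_{\deg u\le k}B^{\deg u}\big(\zeta_u+O(m)\big)\,u+O(B^km). \tag{12}
$$

This asks only that such a representation exist. No independence of the words is needed.

The relation is preserved by addition. It is preserved by sums with weights $\alpha_i$, because their total is at most one. It is preserved by averaging $z$ over $\tau$ with $\zeta$ fixed, because (12) with fixed constants defines a closed convex set. For a constant $\kappa$, it implies $(\kappa+O(m))z\sim_k\kappa\zeta$. Finally, all words of degree below $j$ are retained, so

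$$
z\sim_k\zeta\ \text{ and }\ k<j\quad\Longrightarrow\quad Wz\sim_k\zeta. \tag{13}
$$

**Lemma 2 (Substitution gains one order).** *Let $1\le k\le j$. If $\|z\|\le c$, $z\sim_{k-1}\xi$ and $z'\sim_{k-1}\zeta$, then*

$$
g(Bz)\sim_k\Gamma(\xi),\qquad B\,Dg(Bz)z'\sim_k\Gamma'(\xi)\zeta.
$$

*Proof.* Taylor's formula for $g\in C^j$ and $Dg\in C^{j-1}$ gives

$$
\begin{aligned}
g(Bz)&=-v+\sum_{n=1}^j\frac{B^n}{n!}\mathsf T_{n+1}[z,\dots,z]+O(B^jm),\\
B\,Dg(Bz)z'&=\sum_{n=1}^j\frac{B^n}{(n-1)!}\mathsf T_{n+1}[z,\dots,z,z']+O(B^jm).
\end{aligned}
$$

Insert the expansions of $z$ and $z'$ and multiply out. A term with the remainder $O(B^{k-1}m)$ in some argument is $O(B^km)$, since $n\ge1$. Every other term is a word $u$ multiplied, according to (2), by $B^{\deg u}$ and a bounded coefficient. If $\deg u>k$, the term is $O(B^{k+1})$ and hence $O(B^km)$. If $\deg u\le k$, its coefficient differs by $O(m)$ from that of the same term in $\Gamma(\xi)$ or $\Gamma'(\xi)\zeta$. □

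### A.3 PROOF OF THE LAW AND BOTH REMAINDERS

We show by induction on $k=0,\dots,j$ that, for all $t$ and $\tau$,

$$
g(y_t+\tau e_t)\sim_k\gamma_t,\qquad\lambda_t\sim_k\Lambda_t. \tag{14}
$$

For $k=0$, both vectors are $-v+O(B)$, the second by (11). Both formal sums have degree-zero part $-v$.

Suppose (14) holds at order $k-1$, where $k\le j$. Taking $\tau=1$ gives $q_t\sim_{k-1}\gamma_t$. Taking $\tau=0$ and using (13) gives $p_t\sim_{k-1}\gamma_t$. By (10),

$$
\frac{x_t}{B}=-\sum_{i<t}\alpha_ia_iq_i\sim_{k-1}\xi_t,\qquad
\frac{y_t}{B}=-\sum_{i<t}\alpha_i\bar a_ip_i\sim_{k-1}\xi_t,\qquad
\eta_t\sim_{k-1}\Lambda_{t+1}-\vartheta\gamma_t.
$$

Apply Lemma 2 with $z=(y_t+\tau e_t)/B$ and $z'=\eta_t$. This proves the first half of (14) at order $k$. After averaging over $\tau$, it also gives

$$
\lambda_N\sim_k\gamma_N,\qquad BH_t\eta_t\sim_k\Gamma'(\xi_t)(\Lambda_{t+1}-\vartheta\gamma_t).
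$$

Hence $\lambda_t=\lambda_N-\sum_{i\ge t}\alpha_iBH_i\eta_i\sim_k\Lambda_t$, by (6). This completes the induction. It has $j$ rounds whatever the value of $N$, so its constants are uniform over profiles.

Now take $k=j$ and apply $P$, which removes every word of degree below $j$. Write $f\cdot w=\sum_{\deg u=j}f_uPu$. Since $Pp_t=0$, we have $P\eta_t=P(a_t\lambda_{t+1}+\beta_tq_t)$. Therefore

$$
r_t=B^j\big[f_t\cdot w+O(m)\big],\qquad
P\eta_t=B^j\Big[\Big(\ell_{t+1}-\frac\vartheta2f_t\Big)\cdot w+O(m)\Big],
$$

with $f_t$ and $\ell_{t+1}$ bounded. Substitution in (9) gives

$$
\Delta_\alpha(B)=B^{2j+1}\Big[\operatorname{tr}\big(C_{\alpha,j}(\vartheta)G^{[j]}\big)+O\big(m\|w\|+m^2\big)\Big].
$$

This proves (3). If $E_{j+1}$ is retained, then $w=0$ and only $O(B^{2j+1}m^2)$ remains. □

## B THE CONTAINMENT TESTS

### B.1 REDUCTION TO POSITIVE COMBINATIONS

In (4) and (5), containment implies the uniform bound by the squared remainder. The uniform bound implies the bound for the two named profiles. It remains to deduce containment from those two responses.

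Suppose $F\in C^{j+1}$, $E_j$ is retained, and both responses are $o(B^{2j+1})$. By (3), $\operatorname{tr}(KG^{[j]})=0$ for every linear combination $K$ of their two matrices. If some such $K$ is positive definite, then

$$
0=\operatorname{tr}(KG^{[j]})\ge\lambda_{\min}(K)\sum_{\deg u=j}\|Pu\|^2.
$$

So $E_{j+1}$ is retained. We start from $E_1=\operatorname{span}\{v\}$ and apply this step with $j=1,2$ for (4), and $j=1,2,3$ for (5). Because the matrices are affine in $\vartheta$, each fixed combination needs checking only at $\vartheta=0$ and $\vartheta=1$.

### B.2 COEFFICIENTS THROUGH DEGREE THREE

Use the rescaled word basis

$$
-v;\quad Qv;\quad -Q^2v,\ \tfrac12\mathsf T_3[v,v];\quad Q^3v,\ -\tfrac12Q\mathsf T_3[v,v],\ -\mathsf T_3[v,Qv],\ \tfrac16\mathsf T_4[v,v,v].
$$

Semicolons separate degrees. If $-\xi$ has coordinates $(\sigma_0;\sigma_1;\sigma_2,\sigma_3;\dots)$, the definition of $\Gamma$ reads

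$$
\Gamma(\xi)=(1;\ \sigma_0;\ \sigma_1,\sigma_0^2;\ \sigma_2,\sigma_3,\sigma_0\sigma_1,\sigma_0^3).
$$

Differentiating in $\sigma$ gives $-\Gamma'(\xi)$. Put $s_t=\sum_{i<t}\alpha_i$ and $h_t=\sum_{i<t}\alpha_is_i$. With $\Lambda_N=\gamma_N$ and $\zeta=\Lambda_{t+1}-\vartheta\gamma_t$, recursion (6) becomes

$$
\begin{aligned}
\gamma_t&=\Big(1;\ s_t;\ h_t,s_t^2;\ \sum_{i<t}\alpha_ih_i,\ \sum_{i<t}\alpha_is_i^2,\ s_th_t,\ s_t^3\Big),\\
\Lambda_t&=\Lambda_{t+1}+\alpha_t\big(0;\ \zeta_0;\ \zeta_1,2s_t\zeta_0;\ \zeta_2,\ \zeta_3,\ s_t\zeta_1+h_t\zeta_0,\ 3s_t^2\zeta_0\big).
\end{aligned}\tag{15}
$$

Let $\widetilde C_{\alpha,j}$ be the matrix (7) in this basis. It is diagonally congruent to $C_{\alpha,j}$, so positivity of a combination is unchanged. By (15), it is homogeneous of degree $2j+1$ in $\alpha$. We may therefore use the integer profiles

$$
(1,1),\qquad(1,1,1,1,1),\qquad\mathbf a=(12,7,58,21,2),\qquad\mathbf b=(2,9,1,1,35,2).
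$$

### B.3 THE POSITIVE COMBINATIONS

Each displayed pair lists $\vartheta=0$ first and $\vartheta=1$ second.

**First layer.** Here $f_t=s_t$ and $\ell_{t+1}=s_N+(1-\vartheta)(s_N-s_{t+1})\ge s_t$. So $\widetilde C_{\alpha,1}\ge\frac12\sum_t\alpha_ts_t^2>0$ whenever $N\ge2$.

**Second layer, equal steps.** We use the weight $131$ of Anonymous (2026). The matrix $\widetilde C_{(1,1,1,1,1),2}+131\,\widetilde C_{(1,1),2}$ equals

$$
\begin{pmatrix}126&413\\413&1420\end{pmatrix},\qquad
\begin{pmatrix}83&290.5\\290.5&1031.5\end{pmatrix}.
$$

The determinants are $8351$ and $1224.25$. Both matrices are positive definite, which proves (4).

**Second layer, profiles $\mathbf a,\mathbf b$.** With entrywise error below $0.01$, the matrix $10^{-6}(100\,\widetilde C_{\mathbf b,2}-\widetilde C_{\mathbf a,2})$ equals

$$
\begin{pmatrix}47.48&224.55\\224.55&1065.96\end{pmatrix},\qquad
\begin{pmatrix}39.85&192.36\\192.36&931.97\end{pmatrix}.
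$$

Both determinants exceed $100$ after allowing for that error.

**Third layer, profiles $\mathbf a,\mathbf b$.** Put

$$
K=700\,\widetilde C_{\mathbf b,3}-\widetilde C_{\mathbf a,3},\qquad
R=\begin{pmatrix}1&-9&1&13\\0&2&-3&1\\0&0&1&-6\\0&0&0&1\end{pmatrix}.
$$

With entrywise error below $1$, the matrix $10^{-8}R^\top KR$ equals

$$
\begin{pmatrix}34&-4&8&-13\\-4&87&-19&23\\8&-19&941&-358\\-13&23&-358&555\end{pmatrix},\qquad
\begin{pmatrix}23&-2&-11&6\\-2&92&14&-62\\-11&14&353&141\\6&-62&141&595\end{pmatrix}.
$$

In every row, the diagonal entry exceeds the sum of the other absolute values by at least $4$. The exact matrices are therefore strictly diagonally dominant with positive diagonal. Being symmetric, they are positive definite. Since $R$ is invertible, $K\succ0$ at both endpoints. This proves (5).

### B.4 FIXED METRICS

Let $M\succ0$ and let $\Pi$ be an $M$-orthogonal projector. The metric executions use $M^{-1}\nabla F$, $\Pi M^{-1}\nabla F$ and the $M$-norm. The map $x\mapsto M^{1/2}x$ sends this norm to the Euclidean norm. It sends $M^{-1}\nabla F$ to the Euclidean gradient of $F\circ M^{-1/2}$, and $\Pi$ to the orthogonal projector $M^{1/2}\Pi M^{-1/2}$. The transformed executions are (1), with the same loss values. This completes the proof of Theorem 1. □

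## C EXACT VALUES FOR THE TEST PROFILES

The values below come from (15), and the matrices then come from (7). The term $t=0$ in (7) vanishes because $f_0=0$.

For unit steps and $j=2$, we have $f_t=\big(\binom t2,t^2\big)$. With two steps, $\ell_2=(1,4)$. With five steps, $\ell_2,\dots,\ell_5$ are

$$
\begin{aligned}
\vartheta=0:&\quad(28,43),\ (21,39),\ (15,33),\ (10,25),\\
\vartheta=1:&\quad(16,25),\ (13,25),\ (11,25),\ (10,25).
\end{aligned}
$$

The next two tables omit the degree-zero coordinate, which is always $1$. The argument of $\Lambda_t$ is $\vartheta$.

| Profile $\mathbf a$ | Degree 1 | Degree 2 | Degree 3 |
|---|---|---|---|
| $\gamma_1$ | 12 | 0, 144 | 0, 0, 0, 1728 |
| $\gamma_2$ | 19 | 84, 361 | 0, 1008, 1596, 6859 |
| $\gamma_3$ | 77 | 1186, 5929 | 4872, 21946, 91322, 456533 |
| $\gamma_4$ | 98 | 2803, 9604 | 29778, 146455, 274694, 941192 |
| $\gamma_5=\Lambda_5$ | 100 | 2999, 10000 | 35384, 165663, 299900, 1000000 |
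| $\Lambda_4(0)$ | 102 | 3199, 10392 | 41382, 185663, 325106, 1057624 |
| $\Lambda_3(0)$ | 123 | 5341, 13626 | 108561, 403895, 514946, 1431151 |
| $\Lambda_2(0)$ | 181 | 12475, 15830 | 418339, 1194203, 655364, 1493965 |
| $\Lambda_4(1)$ | 100 | 3003, 10000 | 35776, 166455, 300292, 1000000 |
| $\Lambda_3(1)$ | 100 | 3486, 10000 | 73933, 251946, 337483, 1000000 |
| $\Lambda_2(1)$ | 100 | 8184, 10000 | 271249, 811008, 426745, 1000000 |

| Profile $\mathbf b$ | Degree 1 | Degree 2 | Degree 3 |
|---|---|---|---|
| $\gamma_1$ | 2 | 0, 4 | 0, 0, 0, 8 |
| $\gamma_2$ | 11 | 18, 121 | 0, 36, 198, 1331 |
| $\gamma_3$ | 12 | 29, 144 | 18, 157, 348, 1728 |
| $\gamma_4$ | 13 | 41, 169 | 47, 301, 533, 2197 |
| $\gamma_5$ | 48 | 496, 2304 | 1482, 6216, 23808, 110592 |
| $\gamma_6=\Lambda_6$ | 50 | 592, 2500 | 2474, 10824, 29600, 125000 |
| $\Lambda_5(0)$ | 52 | 692, 2692 | 3658, 15824, 35392, 138824 |
| $\Lambda_4(0)$ | 87 | 2512, 3602 | 27878, 110044, 60487, 156569 |
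| $\Lambda_3(0)$ | 88 | 2599, 3626 | 30390, 113646, 61560, 157001 |
| $\Lambda_2(0)$ | 89 | 2687, 3648 | 32989, 117272, 62546, 157364 |
| $\Lambda_5(1)$ | 50 | 596, 2500 | 2666, 11216, 29792, 125000 |
| $\Lambda_4(1)$ | 50 | 1891, 2500 | 22091, 92801, 46627, 125000 |
| $\Lambda_3(1)$ | 50 | 1929, 2500 | 23953, 95157, 47083, 125000 |
| $\Lambda_2(1)$ | 50 | 1968, 2500 | 25864, 97536, 47512, 125000 |

The two combinations of these profiles have the following exact entries.

| Matrix | Entry | $\vartheta=0$ | $\vartheta=1$ |
|---|---|---:|---:|
| $100\,\widetilde C_{\mathbf b,2}-\widetilde C_{\mathbf a,2}$ | 11 | 47483360 | 39848687 |
| | 12 | 224548667.5 | 192360915.5 |
| | 22 | 1065958844 | 931966231.5 |
| $700\,\widetilde C_{\mathbf b,3}-\widetilde C_{\mathbf a,3}$ | 11 | 3355300312 | 2285018050 |
| | 12 | 14878115680 | 10207270788 |
| | 13 | 42094942302 | 27247081638 |
| | 14 | 192732662722 | 124173935297 |
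| | 22 | 68143149632 | 47905998895 |
| | 23 | 192261283775 | 129297229335 |
| | 24 | 887143288861.5 | 594799237743.5 |
| | 33 | 636131885900 | 384423009684 |
| | 34 | 3028231800865 | 1835417836426 |
| | 44 | 14560161112506 | 8929825075891.5 |
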